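# Optimal Adaptation of Linear Time-Invariant Gradient Tracking to Unknown Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-tolerant gradient tracking is tuned to an upper bound $\bar\tau$ on the link delays, which makes it slow when the actual delays are short. We ask how much of this loss is necessary. The *slowdown* of an algorithm is the largest ratio, over $1\le t\le\bar\tau$, of its worst-case time constant under constant heterogeneous delays at most $t$ to $t$ itself. We consider smooth strongly convex costs and digraphs of any size with fixed mixing and imbalance constants. The algorithms are identical at all nodes and linear time-invariant, apart from a normalizing weight that equals one on doubly stochastic networks. In this class the optimal slowdown is $\Theta(\bar\tau^{3/4})$ with two broadcast variables, and $\Theta(\bar\tau^{3/5})$ with any fixed number $q\ge4$. With one variable it is infinite. The lower bounds allow arbitrarily large local memory.

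## I. Introduction

Consider $n$ agents that communicate over a directed network in order to solve
$$\min_{z\in\mathbb R}\ \frac1n\sum_{j=1}^n f_j(z),\tag{1}$$
where only agent $j$ knows $f_j$. Gradient-tracking methods such as ADD-OPT [2] and Push-DIGing [3] solve (1) at a linear rate. Makridis et al. [1] combined ADD-OPT with delay-robust ratio consensus [4] to obtain R-ADD-OPT, which is designed for constant heterogeneous delays bounded by $\bar\tau$.

The step-size range in [1], and in the follow-up [5], forces $\alpha<1/(n(\bar\tau+1)L)$, where $L$ is the smoothness constant. Suppose that no delay actually occurs. On a doubly stochastic network with identical quadratic costs and initial values, ADD-OPT is then gradient descent, and its time constant exceeds $\bar\tau$. By contrast, agents that know the true delay $t$ can pause between iterations and reach a time constant $O(t)$. The certified step-sizes therefore lose a factor of order at least $\bar\tau$.

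Other methods involve other compromises. Asynchronous gradient tracking [6] also needs a delay-dependent step-size. The methods of Wu et al. [7] need no delay bound, but converge to an inexact solution. Passivity-based methods [8] use link-specific variables on undirected networks. Synchronizers [9] wait for messages, and so are not linear time-invariant.

As for lower bounds, the oracle bound of [10] is proportional to the actual delay, so it does not measure the cost of not knowing that delay. Middleton and Miller [11] showed that linear time-invariant control has a bounded delay margin exactly when the plant has a nonzero pole in the closed right half-plane. This places no limit on integrator dynamics.

We determine the unavoidable loss for the linear algorithms described by Van Scoy and Lessard [12], extended with a normalizing weight. Table I summarizes the results, and Section II gives the precise model.

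**Table I.** Slowdown for the delay bound $\bar\tau$. The normalizing weight is not counted as a variable.

| Algorithm | Broadcast variables | Slowdown |
|---|---|---|
| Step-sizes certified in [1], [5] | 2 | at least $\bar\tau$ |
| Best in class (2) | 1 | $\infty$ |
| Best in class (2) | 2 | $\Theta(\bar\tau^{3/4})$ |
| Best in class (2) | 3 | between orders $\bar\tau^{3/5}$ and $\bar\tau^{3/4}$ |
| Best in class (2) | fixed $q\ge4$ | $\Theta(\bar\tau^{3/5})$ |

Our algorithms separate a consensus filter from an optimizer, as in [12], and their analysis uses a small-gain argument, as in [3]. The lower bound uses a Newton-polygon rescaling inspired by Bronshtein's theorem on Lipschitz roots [13]. It also uses the familiar fact that long delays probe closely spaced frequencies [14].

## II. Preliminaries

### A. Notation

The transform of a sequence $(a_k)$ is $\sum_{k\ge0}a_k\lambda^{-k}$. The imaginary unit is $\mathrm i$, and $\mathbf 1$ is the all-ones vector. As in [1], the decision variable is scalar.

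### B. Network Model

A strongly connected digraph carries a column-stochastic weight matrix $P=[p_{ji}]$. For example, in [1] node $i$ gives weight $1/(1+d_i^{\rm out})$ to itself and to each out-neighbor. Let $P\pi=\pi$ with $\mathbf 1^\top\pi=1$.

We use the Hilbert norm $\|x\|^2=\sum_j|x_j|^2/\pi_j$ and its operator norm. Then $\|P\|=1$, and $\Pi=\pi\mathbf 1^\top$ is an orthogonal projection. The link from $i$ to $j$ has a constant integer delay $\tau^{ji}\ge0$, and $\tau^{jj}=0$.

### C. Linear Time-Invariant Algorithms

An algorithm with $q$ broadcast variables runs, at each node $j$,
$$\begin{aligned}
z_k^j&=c^\top\xi_k^j/y_k^j,\qquad g_k^j=\nabla f_j(z_k^j),\qquad m_k^j=C\xi_k^j+c'g_k^j\in\mathbb R^q,\\
\xi_{k+1}^j&=A\xi_k^j+b\,g_k^j+B\sum_ip_{ji}\,m^i_{k-\tau^{ji}},
\end{aligned}\tag{2}$$
with $\xi_0^j=0$ and $m_k^j=0$ for $k<0$. The state may have any finite dimension. The real coefficients may depend on $\bar\tau$ and on the constants in Section II-D, but not on the node, the digraph or the actual delays.

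The weights $y_k^j>0$ do not depend on the costs, and they equal $1$ whenever $P$ is doubly stochastic. Examples are $y_k=n\pi$, and ratio consensus started from the history $y_k=\mathbf 1$ for $k\le0$.

**Remark 1 (scope).** With the second choice of $y$, the node-wise delayed ADD-OPT recursion [5, (12)–(15)] has the form (2) with $q=2$. The matrix form in [1] differs in two ways. It starts with empty links, so the limit of $y$ encodes the mean delay, and it modifies messages in transit. Both features give access to the delays. Our lower bound does not cover schemes that use them, nor schemes that use time stamps or wait for messages.

### D. Assumptions

Fix $\sigma\in(0,1)$, $K\ge1$ and $0<\mu\le L$.

**Assumption 1 (networks).** $\|P-\Pi\|\le\sigma$ and $1/K\le n\pi_j\le K$ for all $j$. The size $n$ is arbitrary.

**Assumption 2 (costs).** Each $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The solution of (1) is $z^*$.

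Let $T(t)$ be the infimum of all $T>0$ such that
$$\limsup_{k\to\infty}|z_k^j-z^*|^{1/k}\le e^{-1/T}$$
at every node of every instance that satisfies these assumptions and has delays at most $t$. The **slowdown** is
$$\mathcal R=\max_{1\le t\le\bar\tau}\frac{T(t)}{t}.$$

## III. Gradient Tracking for Unknown Delays

Define two operators on sequences that vanish for $k\le0$:
$$(Ua)_k^j=a_k^j-\sum_ip_{ji}a^i_{k-1-\tau^{ji}},\qquad (Sa)_k=a_k-\bar a_k,\quad \bar a_{k+1}=\bar a_k+\frac{a_k-\bar a_k}{R}.$$
Applying $U$ requires one broadcast variable, while $S$ is local. Their transfer functions are
$$U=I-W,\qquad W(\lambda)=[p_{ji}\lambda^{-1-\tau^{ji}}],\qquad S(\lambda)=\frac{\lambda-1}{\lambda-1+1/R}.$$

Both algorithms take the local step
$$z_k^j=x_k^j/y_k^j,\qquad v_{k+1}^j=x_k^j-\frac{1}{KL}\nabla f_j(z_k^j),\tag{3}$$
and obtain $x$ by filtering $v$. Below, $M=\bar\tau/R$ and $c_1$ is a small constant.

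### A. Two Variables

Set $R=\bar\tau^{3/4}=M^3$ and $\delta=c_1/M^2$. The nodes broadcast $x,w$, defined by
$$Ux=w,\qquad Uw=-S\big(w+\delta(x-v)\big).\tag{4}$$

### B. Four Variables

Set $R=\bar\tau^{3/5}=M^{3/2}$, $\Omega=c_1/M$, $d=\Omega^{3/2}$ and $\delta=c_1d$. The nodes broadcast $\tilde v,x,w,\tilde w$, defined by
$$\begin{aligned}
U\tilde v&=\delta(v-\tilde v),& Ux&=w,\\
Uw&=\tilde w-2dw,& U\tilde w&=-S\big(\tilde w-dw+\Omega^2(x-\tilde v)\big).
\end{aligned}\tag{5}$$

Eliminating the auxiliary variables gives $X(S,U)x=v$. With $\theta=u/S$, the function $X(S,u)$ is, respectively,
$$X_2=1+\frac{u(1+\theta)}\delta,\qquad X_4=\Big(1+\frac u\delta\Big)E,\quad E=1+\frac{u^2(1+\theta)+du(1+2\theta)}{\Omega^2}.\tag{6}$$
At each time, (4) or (5) is a small linear system for the node's own current values. It is uniquely solvable because $X(1,1)>0$. Hence both algorithms have the form (2).

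## IV. Convergence Analysis

The lemmas of this section are proved in the Appendix.

### A. Upper Bounds

Let $\Lambda=1-\mu/(K^2L)$. Choose $\varepsilon\in(0,1/20]$ with $\Lambda(1+5\varepsilon)(1+\varepsilon)<1$. Then choose $c_0,c_1,c_2>0$ in this order, each sufficiently small in terms of $\sigma$, $\varepsilon$ and its predecessors. For $1\le t\le\bar\tau$, put
$$\gamma=\frac{c_2}{Rt},\qquad \eta=\frac{3c_2}{R}.$$

**Lemma 1.** *Let $u\in\mathbb C$ and $S\ne0$ satisfy $\operatorname{Re}u\ge-\eta$ and $\operatorname{Re}(1/S)\le1$. Suppose that one of the following holds:*

- *(L) $\operatorname{Re}\theta\ge|\theta|/2-1/4$ and $|\theta|\le3M$;*
- *(H) $\operatorname{Re}(1/S)\ge1/4$ and $|S|\ge c_0/(2M)$.*

*Then $|X(S,u)|\ge1-3\varepsilon$ for both algorithms.*

**Lemma 2.** *Under Assumption 1 and delays at most $t$, the filter $\mathbf F(\lambda)=X(S(\lambda),U(\lambda))^{-1}$ has no pole in $|\lambda|\ge e^{-\gamma}$. Moreover, $\mathbf F(1)=\Pi$, and $\|\mathbf F(\lambda)\|\le1+5\varepsilon$ on $|\lambda|=e^{-\gamma}$.*

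**Theorem 1.** *Let Assumptions 1 and 2 hold, and take $y_k=n\pi$. Then (3) with (4) has slowdown at most $\bar\tau^{3/4}/c_2$, and (3) with (5) has slowdown at most $\bar\tau^{3/5}/c_2$. The constant $c_2$ depends only on $\sigma$, $K$ and $L/\mu$.*

*The same bounds hold if the nodes do not know $\pi$ and instead compute $y$ by running the filter on the input $\mathbf 1$ and clipping its output to $[1/K,K]$.*

*Proof.* Write $\|a\|_N^2=\sum_{k=0}^Ne^{2\gamma k}\|a_k\|^2$. Lemma 2, causality and Parseval's identity give $\|\mathbf Fa\|_N\le(1+5\varepsilon)\|a\|_N$. For a constant input $a$, the lemma also shows that $\|\mathbf Fa-\Pi a\|_N$ is bounded in $N$. In particular, $\|y-n\pi\|_N$ is bounded for both choices of $y$.

Put $x^*=z^*n\pi$ and $v_j^*=x_j^*-\nabla f_j(z^*)/(KL)$. Optimality of $z^*$ gives $\Pi v^*=x^*$. For $y\in[1/K,K]$, the map $x\mapsto x-\nabla f_j(x/y)/(KL)$ is $\Lambda$-Lipschitz. Hence
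$$\|v_{k+1}-v^*\|\le\Lambda\|x_k-x^*\|+C_1\|y_k-n\pi\|,$$
and therefore
$$\|x-x^*\|_N\le(1+5\varepsilon)e^\gamma\Lambda\|x-x^*\|_N+C_2,$$
with $C_1,C_2$ independent of $k$ and $N$. Since $e^\gamma\le1+\varepsilon$, the coefficient on the right is below one. Thus $z_k^j-z^*=O(e^{-\gamma k})$, so $T(t)\le Rt/c_2$. ∎

### B. Lower Bounds

Let $J=[(1-\sigma)/2,\,1/2]$. Write a rational $a\in J$ as $n_2/(n_1+n_2)$ with integers $1\le n_2\le n_1$. Take two complete digraphs on $n_1$ nodes each, and join them in both directions by an $n_2$-regular bipartite graph.

With the weights of [1], $P=(\mathbf 1\mathbf 1^\top-P')/(n_1+n_2)$, where $P'$ is the adjacency matrix of an undirected $(n_1-n_2)$-regular graph. So $P$ is doubly stochastic and $\|P-\Pi\|\le1-2a\le\sigma$. We use two kinds of instance.

- **Opposite costs.** There are no delays, and the two groups have costs $\frac L2(z-1)^2$ and $\frac L2(z+1)^2$. Here $z^*=0$, and we put $u=2a$.
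- **Equal costs.** Links between the groups have delay $t$, all other links have none, and every cost is $\frac L2(z-1)^2$. Here $z^*=1$, and we put $u=a(1-\lambda^{-t})$.

By symmetry, each node receives $1-u$ times the transform of its own message. So in the first group, $z$ has transform $\frac{\lambda}{\lambda-1}G(\lambda,u)$, where the rational function $G$ depends only on the algorithm and $L$.

Write $G=N/D$ with coprime real polynomials. Then $D$ divides
$$\det\big(\lambda I-A-Lbc^\top-(1-u)B(C+Lc'c^\top)\big),\tag{7}$$
so $\deg_uD\le q$. Let $D_*$ be the lowest homogeneous part of $D$ in the variables $(\lambda-1,u)$.

**Lemma 3.** *Suppose that $\mathcal R<R<\infty$.*

*(a) $D(\lambda,u)\ne0$ for $|\lambda|>e^{-1/R}$ and $u\in2J$.*

*(b) $D(\lambda,a(1-\lambda^{-t}))\ne0$ for $a\in J$, $1\le t\le\bar\tau$, $|\lambda|>e^{-1/(Rt)}$ and $\lambda^t\ne1$.*

*(c) Let $m$ be the order of vanishing of $D(1,u)$ at $u=0$, and let $m'=\deg_uD_*$. Then $m'+2\le m\le\deg_uD$.*

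The next lemma controls how fast the roots of $D$ can leave $u=0$. Call $\Phi(s,v)=\sum c_{ij}s^iv^j$ *normalized* if it is holomorphic in $|s|<1$, monic of degree $q$ in $v$, and has all its roots in $|v|<1$. Then $|c_{ij}|\le2^q$. For $0<V\le1$, define
$$\nu(V)=\max_j|c_{0j}|V^j\ge V^q,$$
and let $\rho(V)$ be the largest $\rho\le V$ such that $|c_{ij}|\rho^iV^j\le\nu(V)$ for all $1\le i\le q$ and all $j$. The function $\rho$ is positive and continuous, and $\rho(1)\ge2^{-q}$.

**Lemma 4.** *(i) There is $\vartheta>0$, depending only on $q$, with the following property. If $\Phi$ is normalized, $\Phi(0,\cdot)$ vanishes to order $m$ at $0$, and $|s|\le\vartheta\rho(V)$, then $\Phi(s,\cdot)$ has at least $m$ roots in $|v|\le V$.*

*(ii) Fix $\beta_0\ge1$. Take a sequence of normalized functions and of intervals $[V',V'']\subset(0,1]$ such that*
$$\frac{\rho(V'')}{\rho(V')}\Big(\frac{V'}{V''}\Big)^{\beta_0}\to\infty.$$
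*Along a subsequence there are $V\in[V',V'']$ with $V\to0$ and $\rho(V)/V\to0$ such that, locally uniformly,*
$$\Phi(\rho(V)s,Vv)/\nu(V)\to Q(s,v)=v^l\,Q_0(s^{e_1}/v^{e_2}).$$
*Here $e_1,e_2$ are coprime positive integers with $e_2/e_1>\beta_0$, and $Q_0$ is a nonconstant polynomial with $Q_0(0)\ne0$.*

**Theorem 2.** *Under Assumptions 1 and 2, every algorithm (2) with $q$ broadcast variables satisfies*
$$\max\{1,\mathcal R\}\ge c\,\bar\tau^{3/5}.$$
*If $q=2$, then $\max\{1,\mathcal R\}\ge c\,\bar\tau^{3/4}$. If $q=1$, then $\mathcal R=\infty$. The constant $c>0$ depends only on $q$ and $\sigma$, and not on the state dimension.*

*Proof.* Lemma 3(c) settles $q=1$. Otherwise assume $\mathcal R<\infty$, and put $R=2\max\{1,\mathcal R\}$ and $M=\bar\tau/R$. We must show that $M^3/R^2$ is bounded, and that $M^3/R$ is bounded when $q=2$.

Suppose that one of these ratios tends to infinity along a sequence of algorithms and delay bounds. Then $M\to\infty$. Unless stated otherwise, limits and $O$-terms refer to this sequence. By passing to a subsequence and lowering $q$, we may assume $\deg_uD=q$.

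For $|s|<1$, let $u_1(s),\dots,u_q(s)$ be the roots of $D(e^{s/R},\cdot)$ on the Riemann sphere. They avoid $2J$ by Lemma 3(a). Let $\phi$ map the complement of $2J$ conformally onto the unit disk, with $\phi(0)=0$, and set
$$\Phi(s,v)=\prod_j\big(v-\phi(u_j(s))\big).$$
Its coefficients are bounded and holomorphic outside a discrete set, so they are holomorphic. Thus $\Phi$ is normalized, and $\Phi(0,\cdot)$ vanishes to order $m$ at $0$.

For $1\le t\le\bar\tau$, $\iota\in\{0,\pm1\}$ and small $u$, define
$$s_\iota(u)=\frac Rt\big(2\pi\mathrm i\iota-\log(1-2u)\big).$$
The point $\lambda=e^{s_\iota(u)/R}$ satisfies $\lambda^{-t}=1-2u$. Lemma 3(b) with $a=1/2$ therefore gives
$$\Phi(s_\iota(u),\phi(u))\ne0\quad\text{if }|1-2u|<1\text{ and }|s_\iota(u)|<1.\tag{8}$$

*Step 1: some roots must leave the origin quickly.* Put $\ell(s)=1-e^{-Ms}$. By Lemma 3(b) with $t=\bar\tau$, the ratios $\ell(s)/u_j(s)$ avoid the segment $1/J$ for $0<|s|<1/\bar\tau$. For a fixed algorithm, as $s\to0$,
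$$s^{-\deg D_*}D(e^{s/R},\zeta\ell(s))\to D_*(1/R,M\zeta),$$
which has degree $m'$ in $\zeta$. So $q-m'$ of the ratios tend to zero as $s\to0$.

Map the complement of $1/J$ conformally onto the disk, fixing $0$, and form the monic polynomial whose roots are the images of the ratios. It is normalized in the variable $\bar\tau s$. By Schwarz's lemma, its coefficients are within $O(\bar\tau|s|)$ of their values at $0$. Continuity of roots then gives, uniformly along the sequence,
$$\bar\tau s\to0\ \Longrightarrow\ \text{at least }q-m'\text{ of the ratios }\ell(s)/u_j(s)\text{ tend to }0.\tag{9}$$

*Step 2: a speed limit above the frequency $2\pi/M$.* Let $V_1$ be the largest $V\le1$ with $\rho(V)=2\pi/M$. We claim that $V_1=O(1/M)$.

If not, Lemma 4(ii) applies along a subsequence to $[V_1,1]$ with $\beta_0=1$. At the point $V$ that it provides, $\rho=\rho(V)\ge2\pi/M$. Thus $t=\lfloor2\pi R/\rho\rfloor$ is at most $\bar\tau$ and tends to infinity. With this delay, locally uniformly in $w$,
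$$\Phi(s_{\pm1}(Vw),\phi(Vw))/\nu(V)\to Q(\pm\mathrm i,\phi'(0)w).$$
The limit is not identically zero. It vanishes when $w^{e_2}=\kappa(\pm\mathrm i)^{e_1}$, for a constant $\kappa\ne0$.

One of these zeros has $\operatorname{Re}w>0$. This is clear if $e_2\ge3$. If $e_2=2$, then $e_1=1$, and the zeros for the two signs form a square centered at the origin. Hurwitz's theorem now gives zeros $u=V(w+o(1))$. They satisfy $|1-2u|<1$, contradicting (8).

*Step 3: a weaker speed limit below that frequency.* Let
$$V_2=\max\big(\{M^{-3/2}\}\cup\{V\le V_1:\rho(V)\le V/M\}\big).$$
For large $M$, we have $V_2<V_1$ and $\rho(V)\ge V/M$ on $[V_2,V_1]$. We claim that $V_2=O(M^{-3/2})$.

If not, then along a subsequence $\rho(V_2)=V_2/M$ and, by Step 2,
$$\frac{\rho(V_1)}{\rho(V_2)}\Big(\frac{V_2}{V_1}\Big)^3=\frac{2\pi V_2^2}{V_1^3}\to\infty.$$
Apply Lemma 4(ii) with $\beta_0=3$. The delay $t=\lfloor RV/\rho(V)\rfloor$ is at most $\bar\tau$ and tends to infinity. With this delay,
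$$\Phi(s_0(Vw),\phi(Vw))/\nu(V)\to Q(2w,\phi'(0)w).$$
The limit is not identically zero, and it vanishes when $w^{e_2-e_1}$ equals a certain nonzero constant. Since $e_2>3e_1$, we have $e_2-e_1\ge3$. So some zero has positive real part, which contradicts (8) as before.

*Step 4: the exponent $3/5$.* Suppose that $M^3/R^2\to\infty$, and take $s=\vartheta V_2/M$. By Lemma 4(i), at least $m$ roots satisfy $u_j(s)=O(V_2)$. Since $\ell(s)\sim\vartheta V_2$, their ratios $\ell(s)/u_j(s)$ stay away from zero.

On the other hand, $\bar\tau s=O(R/M^{3/2})\to0$. By (9), at most $m'<m$ ratios stay away from zero. This is a contradiction.

*Step 5: the exponent $3/4$.* Suppose that $q=2$ and $M^3/R\to\infty$. Then $m=2$ and $m'=0$. By Schwarz's lemma, both roots are uniformly bounded on a fixed disk about $s=0$. Hence
$$u_1+u_2=a_1s+O(s^2),\qquad u_1u_2=b_1s+b_2s^2+O(s^3),$$
with bounded real coefficients.

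Put $\omega=2\pi/M$. Step 2 and Lemma 4(i) give $u_1u_2=O(\omega^2)$ for $|s|\le\vartheta\omega$, so $b_1=O(\omega)$.

By Step 1, $\ell^2/(u_1u_2)$ vanishes at $0$ and is uniformly bounded on a disk of radius proportional to $1/\bar\tau$. Thus $b_1\ne0$, and Cauchy's estimate gives $M^2/|b_1|=O(RM)$. Consequently $\epsilon=b_1/\omega$ is bounded, and $|\epsilon|/\omega\to\infty$.

Take $t=\bar\tau$ and $u=\mathrm i\omega w$ with $w$ bounded. Then $s=s_1(u)=\mathrm i\omega+O(\omega^2)$, and
$$(u-u_1(s))(u-u_2(s))=-\omega^2\big[(w-a_1/2)^2-\Delta+O(\omega)\big],\qquad \Delta=\frac{a_1^2}{4}-b_2+\mathrm i\epsilon .$$
Let $r=|\epsilon|/(4|\Delta|^{1/2})\le|\Delta|^{1/2}/4$. One root $w_0$ of $(w-a_1/2)^2=\Delta$ has $\operatorname{Im}w_0\le-2r$. On the circle $|w-w_0|=r$,
$$|(w-a_1/2)^2-\Delta|\ge r|\Delta|^{1/2}=|\epsilon|/4,$$
which dominates the $O(\omega)$ term.

Rouché's theorem gives a zero with $\operatorname{Re}u\ge\omega r$ and $|u|=O(\omega)$. As $r/\omega\to\infty$, this zero satisfies $|1-2u|<1$, contradicting (8). ∎

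## V. Illustrative Example

The following calculation explains the two designs. It is an approximation and is not used in the proofs.

Take two agents with equal costs, weights $1/2$ and delay $t$. Near $\lambda=1$, their common mode has $u\approx(1+t/2)(\lambda-1)$. So $\theta$ is nearly a positive constant, which grows to order $M$ as $t$ approaches $\bar\tau$. A zero of $X$ at $u$ contributes a slowdown of order $1/|\operatorname{Re}u|$.

With $\theta$ frozen, $X_2$ vanishes at $u=-\delta/(1+\theta)$. Its decay therefore deteriorates by a factor $M$ at the longest delay. Step 5 prevents $\delta$ from exceeding order $M^{-2}$, which leads to $R=M^3$.

The factor $E$ of $X_4$ vanishes when
$$(1+\theta)u^2+d(1+2\theta)u+\Omega^2=0.$$
As long as these roots are complex, their real part lies in $[-d,-d/2]$. A longer delay then changes their frequency but hardly changes their damping. They remain complex up to $\theta\approx M$ if $d$ is at most of order $\Omega/\sqrt M$. Step 2 limits $\Omega$ to order $1/M$, which leads to $R=M^{3/2}$. Step 3 shows that no higher-order design improves on this.

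## VI. Conclusions

Under Assumptions 1 and 2, the loss from tuning gradient tracking to a delay bound can be reduced from order $\bar\tau$ to $\bar\tau^{3/4}$ with two broadcast variables, and to $\bar\tau^{3/5}$ with four. Within class (2), both exponents are optimal. Neither more memory nor a larger fixed number of variables improves on $3/5$.

The exponent for three variables remains open between $3/5$ and $3/4$. We have not optimized the dependence on $\sigma$, $K$ or $L/\mu$, and the lower-bound constant is not explicit. It also remains open how much can be gained from a weight $y$ whose limit depends on the delays.

## Appendix

### Proof of Lemma 1

Put $\Theta=1+|\theta|$. Condition (L) holds whenever $|\theta|\le1/6$, and it implies
$$1+2\operatorname{Re}\theta\ge\Theta/2,\qquad |1+\theta|\ge\Theta/2,\qquad 1+4\operatorname{Re}\theta\ge0,\qquad \Theta\le4M.$$
From $u^2=2u\operatorname{Re}u-|u|^2$ we get
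$$\operatorname{Re}(u\theta)=2\operatorname{Re}u\operatorname{Re}\theta-|u|^2\operatorname{Re}(1/S)\ge2\operatorname{Re}u\operatorname{Re}\theta-|u|^2.\tag{10}$$

**Two variables.** If (L) fails, then (H) holds and $|\theta|>1/6$. Since $\operatorname{Re}S\ge c_0^2/(16M^2)$,
$$|X_2-1|=\frac{|\theta||S+u|}{\delta}\ge\frac{\operatorname{Re}S-\eta}{6\delta}\ge2.$$
If (L) holds, we may assume $|X_2-1|<2$, so that $|u|\le4\delta$. Then (10) gives
$$\operatorname{Re}X_2\ge1-8M\eta/\delta-16\delta\ge1-24c_2/c_1-16c_1\ge1-\varepsilon.$$

**Four variables.** Since $\eta\le\varepsilon\delta$, we have $|1+u/\delta|\ge\max\{1-\varepsilon,|u|/\delta\}$. It therefore suffices to show that $|E|\ge1-2\varepsilon$ or $|uE|\ge\delta$. For $u\ne0$, write
$$Y=\frac{\Omega^2E}{u}=\frac{\Omega^2}u+u(1+\theta)+d(1+2\theta).$$
Note that $d/\Omega=\Omega^2/d\le\sqrt{c_1}$. If $|u|\le4\Omega$, then (L) holds, because (H) would give $|\theta|\le8c_1/c_0\le1/6$.

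*Case 1: $|u|^2\Theta\le\varepsilon\Omega^2$.* By (L) and (10),
$$\operatorname{Re}E\ge1-\varepsilon-\frac d{\Omega^2}\big(16M\eta+2|u|^2\big)\ge1-\varepsilon-\frac{48c_2}{\sqrt{c_1}}-2\varepsilon d\ge1-2\varepsilon.$$

*Case 2: $|u|^2\Theta>\varepsilon\Omega^2$ and $|u|\le4\Omega$.* By (L) and (10),
$$\begin{aligned}
\operatorname{Re}Y&\ge\operatorname{Re}u\Big(\frac{\Omega^2}{|u|^2}+1+2\operatorname{Re}\theta\Big)+d(1+2\operatorname{Re}\theta)-|u|^2\\
&\ge\Theta\big(d/2-\eta(2+1/\varepsilon)-16\Omega^2\big)\ge\Theta d/4.
\end{aligned}$$
Hence $|uE|=|u|^2|Y|/\Omega^2\ge\varepsilon d/4\ge\delta$.

*Case 3: $|u|>4\Omega$ and $|1+\theta|\ge\Theta/4$.* Here $|Y|\ge\Theta|u|/4-|u|/16-2d\Theta\ge|u|/8$, so $|E|\ge2$.

*Case 4: $|u|>4\Omega$ and $|1+\theta|<\Theta/4$.* Then $|\theta|>3/5$. Also (L) fails, so (H) gives $\operatorname{Re}S>0$. We have $Y/\theta=S+u+2d+d/\theta+\Omega^2S/u^2$, and therefore
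$$\operatorname{Re}\frac Y\theta=\operatorname{Re}S\Big(1-\frac{\Omega^2}{|u|^2}\Big)+\operatorname{Re}u\Big(1+\frac{2\Omega^2}{|u|^2}\operatorname{Re}\frac1\theta\Big)+d\Big(2+\operatorname{Re}\frac1\theta\Big)\ge\frac d3-2\eta\ge\frac d4.$$
Hence $|uE|\ge16|Y|\ge d\ge\delta$. ∎

### Proof of Lemma 2

For $h\in[0,1]$, replace $W$ by $[p_{ji}\psi_{ji}]$, where $\psi_{ji}=(1-h)\lambda^{-1}+h\lambda^{-1-\tau^{ji}}$. We first bound $\mathbf F$ on
$$\mathbb A=\{e^{-\gamma}\le|\lambda|\le1\}\setminus\{1\}$$
for every $h$, and then count its poles. Constants in $O$-terms depend only on $\sigma$.

*Preliminary bounds.* On $\mathbb A$, entrywise comparison with $P$ gives $\|W\|\le e^{2\gamma t}\le1+\eta$. Also,
$$\operatorname{Re}\frac1S=1-\frac1{2R}-\frac{1-|\lambda|^2}{2R|\lambda-1|^2}\le1.\tag{11}$$

Let $\sigma'=(1+\sigma)/2$. For all $|\lambda|\ge e^{-\gamma}$ we have $|1-S|\le1/(1-\gamma R)\le1+2c_2$. If also $|1-u|\le\sigma'$, then $|u|$ and $|S+u|$ are at least $(1-\sigma')/2$. The product $SX$ is a polynomial in $(S,u)$, and (6) gives
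$$|SX(S,u)|^{-1}=O(c_1)\qquad\text{for }|\lambda|\ge e^{-\gamma},\ |1-u|\le\sigma'.\tag{12}$$

*High frequencies.* Let $\lambda\in\mathbb A$ with $|\lambda-1|\ge c_0/t$. Since $R^2\ge t$, (11) gives $\operatorname{Re}(1/S)\ge1/2-c_2/c_0^2\ge1/4$. Also $|1/S|\le1+M/c_0$, so (H) holds. By Lemma 1, $|1/X|\le1+4\varepsilon$ on the disk $|1-u|\le1+\eta$.

Von Neumann's inequality [15] states that $\|g(Z)\|\le\max_{|\zeta|\le1}|g(\zeta)|$ for every Hilbert-space contraction $Z$ and every $g$ holomorphic near the closed unit disk. Applying it to $Z=W/(1+\eta)$ gives $\|\mathbf F\|\le1+4\varepsilon$.

*Low frequencies.* Let $\lambda\in\mathbb A$ with $|\lambda-1|\le c_0/t$. Then
$$1-\psi_{ji}=(1+h\tau^{ji})(\lambda-1)(1+O(c_0)),$$
so $\Delta=P-W$ has norm $O(c_0)$. The resolvent of $P$ has norm at most $2/(1-\sigma)$ on $|\zeta|=\sigma'$. Hence the resolvent of $W$ is $O(1)$ there, and $W$ has exactly one eigenvalue $1-u_0$ outside this circle. Its spectral projection is $\Pi_0=\Pi+O(c_0)$.

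Write its eigenvector as $\pi+e$ with $\mathbf 1^\top e=0$. Applying $\mathbf 1^\top$ and $I-\Pi$ to the eigenvalue equation gives
$$u_0=\mathbf 1^\top\Delta\pi+\mathbf 1^\top\Delta e,\qquad \|e\|=O(\|\Delta\pi\|).$$
Define
$$\bar m=\sum_{j,i}p_{ji}\pi_i(1+h\tau^{ji})\in[1,2t],\qquad \Sigma=\sum_{j,i}p_{ji}\pi_i|1-\psi_{ji}|^2=O(c_0\bar m|\lambda-1|).$$
Cauchy–Schwarz gives $\|\Delta\pi\|^2\le\Sigma$ and $|\mathbf 1^\top\Delta e|\le\Sigma^{1/2}\|e\|$. Therefore
$$u_0=\bar m(\lambda-1)(1+O(c_0)),\qquad \frac{u_0}S=\frac{\bar m}R(1+O(c_0))+O(c_0).$$

So (L) holds at $u_0$. The holomorphic functional calculus and (12) give
$$\mathbf F=X(S,u_0)^{-1}\Pi_0+O(c_1|S|),$$
and Lemma 1 yields $\|\mathbf F\|\le1+5\varepsilon$. As $\lambda\to1$ in $\mathbb A$, we have $S\to0$, $\Pi_0\to\Pi$ and $X(S,u_0)\to1$. Thus $\mathbf F\to\Pi$.

*Counting poles.* The function $\chi_h(\lambda)=\det(SX(S,U))$ is holomorphic on $|\lambda|\ge e^{-\gamma}$, including infinity. We have shown that it has no zero in $\mathbb A$. By the argument principle, its number of zeros in $|\lambda|>e^{-\gamma}$ does not depend on $h$.

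At $h=0$ we have $W=P/\lambda$. By (12), only the Perron eigenvalue can contribute zeros. For that eigenvalue, $u=1-1/\lambda$ and $\theta=\beta+(1-\beta)u$, where $\beta=1/R$. Then
$$\begin{aligned}
\delta X_2&=(1-\beta)u^2+(1+\beta)u+\delta,\\
\Omega^2E&=(1-\beta)u^3+\big(1+\beta+2d(1-\beta)\big)u^2+d(1+2\beta)u+\Omega^2 .
\end{aligned}$$
By the Routh–Hurwitz criterion, using $d>\Omega^2$ for the second polynomial, all their roots have negative real part. The same holds for $1+u/\delta$. But $\operatorname{Re}u\ge0$ when $|\lambda|\ge1$. So the only zero of $\chi_0$ is the simple zero of $S$ at $\lambda=1$.

Hence $\chi_1$ has exactly one zero. It lies at $\lambda=1$, because $S(1)=0$ and $U(1)=I-P$ is singular. The rational matrix $\mathbf F$ has a finite limit there along $\mathbb A$, so it has no pole there either. ∎

### Proof of Lemma 3

(a), (b) Put $g(\lambda)=2$ in case (a) and $g(\lambda)=1-\lambda^{-t}$ in case (b). For rational $a\in J$, the assumed convergence rate shows that $G(\lambda,ag(\lambda))$ extends holomorphically to the stated exterior region, with value $z^*$ at $\lambda=1$. For every $a$, the function $D(\lambda,ag(\lambda))$ is not identically zero, since (7) is nonzero for large $\lambda$.

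Suppose that it vanishes at $(\lambda_0,a_0)$, with $\lambda_0$ in that region and $g(\lambda_0)\ne0$. By Hurwitz's theorem, every rational $a\in J$ close to $a_0$ gives a zero $\lambda_a$ close to $\lambda_0$. As there is no pole, $N$ also vanishes at $(\lambda_a,ag(\lambda_a))$. Distinct $a$ give distinct points. But coprime polynomials in two variables have only finitely many common zeros, a contradiction.

(c) By (a), $D(1,\cdot)$ is not identically zero. The instances with opposite costs give $N(1,2a)=0$ for infinitely many $a$. Hence $\lambda-1$ divides $N$, and also its lowest homogeneous part $N_*$.

For all but finitely many $a$, as $\lambda\to1$,
$$G(\lambda,a(1-\lambda^{-1}))\sim(\lambda-1)^{\deg N_*-\deg D_*}\,\frac{N_*(1,a)}{D_*(1,a)}.$$
The instances with equal costs show that the limit is $1$ for infinitely many $a$. Thus $N_*=D_*$, and $\lambda-1$ divides $D_*$. It follows that $m'<\deg D_*<m$. ∎

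### Proof of Lemma 4

(i) Let $\vartheta\le1/2$, $|s|\le\vartheta\rho(V)$ and $|v|\le V$. Then
$$|\Phi(s,v)-\Phi(0,v)|\le C_q\vartheta\,\nu(V).$$
For terms with $i\le q$, this follows from the definition of $\rho$. For the remaining terms, use $|s|^{q+1}\le\vartheta V^q\le\vartheta\nu(V)$.

Let $v_1,\dots,v_q$ be the roots of $\Phi(0,\cdot)$. Choose a radius in $[V/2,V]$ at distance at least $V/(4q+4)$ from every $|v_j|$. On the circle of that radius,
$$|\Phi(0,v)|\ge c_q\prod_j(V+|v_j|)\ge c_q\nu(V).$$
Rouché's theorem proves the claim when $\vartheta<c_q/C_q$.

(ii) As functions of $\log V$, both $\log\nu$ and $\log\rho$ are built by maxima and minima from a number of affine functions bounded in terms of $q$. So $[V',V'']$ splits into boundedly many pieces, on each of which $\nu(V)=|c_{0l}|V^l$ and $\rho(V)$ is proportional to $V^\beta$. On each piece either $\rho(V)=V$, or a fixed pair $(i_0,j_0)$ attains equality in the definition of $\rho$ and $\beta=(l-j_0)/i_0$.

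By the hypothesis, some piece has $\beta>\beta_0$ and logarithmic length tending to infinity. Pass to a subsequence on which $l,i_0,j_0$ are fixed, and let $V$ be the geometric midpoint of that piece. Then $V\to0$. Also $\rho(V)/V\to0$, because $\beta>1$ and this ratio is at most one at the right endpoint.

For $i\le q$, the quantity $|c_{ij}|\rho^iV^j/\nu$ is at most one throughout the piece and is proportional to $V^{i\beta+j-l}$. At the midpoint it therefore tends to zero unless $i\beta+j=l$. It equals one for $(0,l)$ and for $(i_0,j_0)$. On compact sets, the terms with $i>q$ contribute $O(\rho^{q+1}/V^q)\to0$.

Pass to a subsequence on which the remaining coefficients converge, and write $\beta=e_2/e_1$ in lowest terms. The limit has the stated form. ∎
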